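# A Short Proof of the Condition for Perfect Dimensionality Recovery by Variational Bayesian PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayesian (VB) PCA selects its own dimensionality, and Nakajima, Tomioka, Sugiyama and Babacan (2015) found the necessary and sufficient condition for this selection to be correct in the large-scale limit. Their proof passes through the analytic VB solution for arbitrary priors and the quasi-convexity of a limiting objective for the noise variance. In this paper, we prove the theorem from the definition of the free energy, using neither of these. The argument compares two ratios. The last eigenvalue that VB retains is at least $\underline{x}$ times the mean of the eigenvalues below it, where $\underline{x}$ is a constant beyond the Marčenko-Pastur edge $\overline{y}$. A point of the Marčenko-Pastur bulk is at most $\overline{y}$ times the mean of the bulk below it. Hence no noise component is retained, and the consistency of the noise variance estimator and the recovery condition follow at once.

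**Keywords:** variational Bayesian learning, principal component analysis, rank selection, Marčenko-Pastur distribution

## 1. Introduction

Variational Bayesian (VB) learning (Attias, 1999) replaces an intractable posterior by the best factorized one. When it is applied to PCA (Bishop, 1999), with the priors and the noise variance also fitted to the data, it removes some components completely. The resulting *empirical* VB (EVB) method is thus a rank estimator with no tuning parameter.

Nakajima and Sugiyama (2011) and Nakajima et al. (2013) solved the underlying non-convex problem for a given noise variance. Nakajima et al. (2012) gave a sufficient condition for recovery of the true rank when the noise variance is unknown, and Nakajima et al. (2015, Theorem 13) obtained the exact condition. A textbook account of this theory is given by Nakajima et al. (2019).

The proof of the exact condition is long. It imports a theorem that diagonalizes the posterior, finds and compares the stationary points for fixed priors, and optimizes the result over the priors. It then writes the limiting objective for the noise variance as a convolution, and locates its minimizer by the theorem of Ibragimov (1956) on strong unimodality. We know of no earlier proof that takes a different route.

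The aim of this paper is a short proof that assumes no previous result on VB learning. After fixing the formulation in Section 2, we proceed in three steps:

1. We reduce the free energy to two numbers per component in Section 3.

   Eliminating the priors *first* leaves a square to be completed. One singular value inequality then separates the components, and the threshold can be read off.

2. We bound the noise variance estimator by means of trailing eigenvalues in Section 4.

   This takes a single derivative. The shape of the objective plays no role.

3. We derive the recovery condition in Section 5.

   A one-line inequality for the truncated mean of the Marčenko-Pastur distribution rules out noise components.

Besides textbook matrix analysis, we use only the two facts from random matrix theory that the original proof also takes as given. Section 6 compares the proofs, Section 7 concludes, and the appendices contain the complete arguments.

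## 2. Formulation

In this section, we recall the model and the estimator.

### 2.1 Probabilistic Matrix Factorization

Let $V\in\mathbb R^{L\times M}$ be the observed matrix, where $L\le M$, and put $\alpha=L/M$. We write its singular value decomposition as $V=\sum_{h=1}^L\gamma_h\omega_{b_h}\omega_{a_h}^\top$ with $\gamma_1\ge\dots\ge\gamma_L\ge0$. Throughout, $\|\cdot\|$ is the Frobenius norm and $|\cdot|$ is the determinant.

For a model rank $H\le L$, the likelihood of $A\in\mathbb R^{M\times H}$ and $B\in\mathbb R^{L\times H}$ is

$$p(V|A,B)=(2\pi\sigma^2)^{-LM/2}\exp\left(-\frac{\|V-BA^\top\|^2}{2\sigma^2}\right).$$

Under the priors $p(A)$ and $p(B)$, the rows are independent centered Gaussian vectors with positive definite diagonal covariances $C_A$ and $C_B$, respectively.

### 2.2 Variational Bayesian Approximation

Let $\langle\cdot\rangle$ denote expectation under a trial distribution $r=r(A)r(B)$. EVB minimizes the free energy

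$$F=-\langle\log p(V|A,B)\rangle+\mathrm{KL}\big(r(A)\,\|\,p(A)\big)+\mathrm{KL}\big(r(B)\,\|\,p(B)\big)\tag{1}$$

over $r$, $C_A$, $C_B$ and $\sigma^2>0$.

A component is removed by sending its prior variance to zero, so the infimum is in general reached only in a limit. Accordingly, an *EVB solution* $(\widehat U,\widehat\sigma^2)$ is a limit of $(\langle BA^\top\rangle,\sigma^2)$ along a sequence on which $F$ tends to its infimum. The estimated dimensionality is $\widehat H=\operatorname{rank}\widehat U$. Our results hold for every EVB solution.

## 3. Simple Form of the Free Energy

In this section, we replace (1) by an elementary function and find the truncation threshold.

### 3.1 Reduction to Scalars

Write $\gamma_h(X)$ for the $h$-th largest singular value of a matrix $X$. We use the following standard form of Horn's product inequality.

**Proposition 1** *(Horn, 1950; Horn and Johnson, 1991, Section 3.3) For $X\in\mathbb R^{M\times H}$, $Y\in\mathbb R^{L\times H}$ and $k\le H$,*

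$$\sum_{h=1}^k\gamma_h(Y^\top VX)^2\le\sum_{h=1}^k\gamma_h(Y)^2\,\gamma_h(V)^2\,\gamma_h(X)^2 .$$

Put $x_h=\gamma_h^2/(M\sigma^2)$. For $\boldsymbol s,\boldsymbol t\in[0,1)^H$ and $\sigma^2>0$, define

$$G(\boldsymbol s,\boldsymbol t,\sigma^2)=L\log\sigma^2+\sum_{h=1}^Lx_h+\sum_{h=1}^Hg(s_h,t_h;x_h),\tag{2}$$

$$\text{where}\qquad g(s,t;x)=-\log(1-s)-\alpha\log(1-t)-xst .$$

One may think of $s_h$ and $t_h$ as the fractions of the posterior second moments of the $h$-th columns of $A$ and $B$ that are carried by their means.

To keep the noise variance from collapsing to zero, we assume in Sections 3 and 4 that

$$\operatorname{rank}V>\frac{L}{1+\alpha}.\tag{3}$$

This will hold automatically in the large-scale limit. The reduction is as follows (see Appendix A for the proof).

**Theorem 2** *An EVB solution exists. For each EVB solution, there are $\boldsymbol s,\boldsymbol t$ such that $(\boldsymbol s,\boldsymbol t,\widehat\sigma^2)$ minimizes $G$, and $s_ht_h>0$ exactly when $h\le\widehat H$.*

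### 3.2 EVB Threshold

For $\tau>0$, let

$$f(\tau)=\log(1+\tau)+\alpha\log\left(1+\frac\tau\alpha\right)-\tau,\qquad\chi(\tau)=(1+\tau)\left(1+\frac\alpha\tau\right).$$

Since $f'(\tau)=(\alpha-\tau^2)/((1+\tau)(\alpha+\tau))$, the function $f$ rises from $0$ until $\tau=\sqrt\alpha$, and then falls to $-\infty$. It therefore has a unique positive zero $\underline\tau$, and $\underline\tau>\sqrt\alpha$. This is the constant of Nakajima et al. (2015), in whose notation $f(\tau)=\tau\,\Xi(\tau;\alpha)$. As $\chi$ is strictly increasing on $[\sqrt\alpha,\infty)$,

$$\underline x\equiv\chi(\underline\tau)>\chi(\sqrt\alpha)=(1+\sqrt\alpha)^2\equiv\overline y.\tag{4}$$

Their truncation rule takes the following form (see Appendix B).

**Lemma 3** *Let $x\ge0$, let $(s,t)$ minimize $g(\cdot,\cdot\,;x)$ over $[0,1)^2$, and put $\tau=xst$. If $st>0$, then $\tau\ge\underline\tau$ and $x=\chi(\tau)\ge\underline x$. If $st=0$, then $x\le\underline x$.*

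With $\widehat x_h=\gamma_h^2/(M\widehat\sigma^2)$, Theorem 2 and Lemma 3 give

$$\widehat x_h\ge\underline x\quad\text{for }h\le\widehat H,\qquad\quad\widehat x_h\le\underline x\quad\text{for }\widehat H<h\le H.\tag{5}$$

## 4. Bounds for Noise Variance Estimation

In this section, we compare $\widehat\sigma^2$ with the trailing means

$$m_k=\frac1{L-k}\sum_{h=k+1}^L\frac{\gamma_h^2}{M}\qquad(0\le k<L),$$

which are non-increasing in $k$. Differentiating $G$ with respect to $\sigma^2$ gives the following bounds (see Appendix C).

**Theorem 4** *It holds that $\widehat H<L/(1+\alpha)$. Moreover, for any $0\le k\le H$ with $k\underline x<L$,*

$$m_{\widehat H}\le\widehat\sigma^2\le\frac{L-k}{L-k\underline x}\,m_k.\tag{6}$$

By (5) and the lower bound in (6), if $\widehat H\ge1$, then

$$\frac{\gamma_{\widehat H}^2}{M}\ge\underline x\,m_{\widehat H}.\tag{7}$$

Thus the last retained eigenvalue is at least $\underline x$ times the mean of the discarded ones. We show next that noise cannot produce so large a ratio.

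## 5. Performance Analysis

In this section, we state the spectral facts that we need and derive the recovery condition.

### 5.1 Random Matrix Theory

Suppose that $V=U^*+\mathcal E$. The signal $U^*$ is deterministic, with rank $H^*$ and singular values $\gamma_h^*$. The noise $\mathcal E$ is the upper-left block of an infinite i.i.d. array with mean zero, variance $\sigma^{*2}>0$ and finite fourth moment. It need not be Gaussian. Put

$$y_h=\frac{\gamma_h^2}{M\sigma^{*2}},\qquad\nu_h^*=\frac{\gamma_h^{*2}}{M\sigma^{*2}},$$

so that $\nu_h^*=0$ for $h>H^*$. In the *large-scale limit*, $L,M\to\infty$ while $\alpha$, $\sigma^{*2}$, $H^*$ and the $\nu_h^*$ stay fixed.

**Proposition 5** *(Marčenko and Pastur, 1967; Bai and Silverstein, 2010) Almost surely, the empirical distribution of $y_1,\dots,y_L$ converges weakly to the Marčenko-Pastur (MP) distribution. This distribution has mean $1$ and density*

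$$p^{\mathrm{MP}}(y)=\frac{\sqrt{(y-\underline y)(\overline y-y)}}{2\pi\alpha y}\quad\text{on }(\underline y,\overline y),\qquad\underline y=(1-\sqrt\alpha)^2 .$$

**Proposition 6** *(Benaych-Georges and Nadakuditi, 2012; Ding, 2020) Almost surely, for each fixed $h$,*

$$y_h\to\chi\big(\max(\nu_h^*,\sqrt\alpha)\big).$$

Nakajima et al. (2015) take the latter limits from Baik and Silverstein (2006), who also assume a finite fourth moment. Appendix F matches the references above to the additive model. Our proof uses nothing about $V$ beyond the conclusions of these two propositions.

The counterpart of (7) for noise is the following inequality (see Appendix D).

**Lemma 7** *If $y$ has the MP distribution and $\underline y<c\le\overline y$, then*

$$c\le\overline y\;\mathbb E[\,y\mid y<c\,].\tag{8}$$

### 5.2 Perfect Dimensionality Recovery Condition

Nakajima et al. (2015, Lemma 40) evaluate the rank in the large-scale limit by applying the rule "retain $h$ if $\widehat x_h\ge\underline x$" to the limiting values. We denote this rank by

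$$\widehat H^\infty=\#\{h:\lim\widehat x_h\ge\underline x\}.$$

Since $\underline x>\overline y$, inequalities (7) and (8) are incompatible inside the bulk. This yields the main theorem, of which part (b) is their Theorem 13 (see Appendix E).

**Theorem 8** *Let $H^*\le H\le L$, where $H$ may depend on $L$. In the large-scale limit, the following hold almost surely.*

*(a) $\widehat H\le H^*$ for all large $L$, and $\widehat\sigma^2\to\sigma^{*2}$.*

*(b) EVB recovers the true rank, $\widehat H^\infty=H^*$, if and only if*

$$\nu_{H^*}^*\ge\underline\tau.\tag{9}$$

*(c) For all large $L$, we have $\widehat H=H^*$ if $\nu_{H^*}^*>\underline\tau$, and $\widehat H<H^*$ if $\nu_{H^*}^*<\underline\tau$.*

*For $H^*=0$, we read $\nu_0^*=\infty$.*

Part (c) says that, off the boundary, success or failure is already settled at all large finite sizes. When $\nu_{H^*}^*=\underline\tau$, the limit of $\widehat x_{H^*}$ is the threshold itself, where retaining and discarding give the same value of $g$. The equality case of (9) comes from resolving this tie in favor of retention. Here, as in the original proof, it is a statement about the limit and not about finite matrices.

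The same argument covers a true rank proportional to $L$ (see again Appendix E).

**Corollary 9** *Consider any sequence of matrices with $L\to\infty$ and $\alpha$ fixed, and let $1\le H^*\le H$ with $H^*/L\to\xi<1/\underline x$. Assume that*

$$y_{H^*+1}\to\overline y,\quad\text{and the empirical distribution of }\{y_h\}_{h>H^*}\text{ converges weakly to }p^{\mathrm{MP}}.\tag{10}$$

*If $\liminf y_{H^*}>\underline x(1-\xi)/(1-\underline x\xi)$, then $\widehat H=H^*$ for all large $L$.*

With $y_{H^*}=\chi(\nu_{H^*}^*)$, this is the sufficient condition in Theorem 15 of Nakajima et al. (2015); see their Eq. (123). Assumption (10) replaces their idealization that the bulk follows the MP distribution exactly.

## 6. Discussion

In this section, we separate what is inherited from what has been simplified. Numbered results called "theirs" are those of Nakajima et al. (2015).

### 6.1 Relation to Earlier Work

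The recovery condition, the threshold and the consistency of $\widehat\sigma^2$ are due to Nakajima et al. (2015). The rank bound and the lower bound in Theorem 4 follow from their Lemma 36, the stationarity equation behind them is their Corollary 9, and the upper bound is close to the estimates for their Lemma 44. All of these are proved afresh here.

Comparing an eigenvalue with a noise level estimated from the smaller ones is a familiar idea in rank testing (e.g., Kritchman and Nadler, 2008). Lemma 7 is proved by the classical monotone likelihood ratio argument (Karlin, 1968). The monotonicity it uses is another form of the log-concavity in their Lemma 37.

### 6.2 Comparison with the Original Proof

The first simplification is the order of minimization. Optimizing the priors first, and normalizing the posterior means by the second moments, leads directly to (2). This replaces the diagonalization theorem of Nakajima et al. (2013), the solution for fixed priors, and the comparison of its two branches (their Appendices A, B and G.1–G.6).

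The second is the order of deduction. The original proof determines the noise variance first, which requires global control of a non-convex objective, and then deduces the rank. We exclude overestimation of the rank first, by (7) and (8), after which (6) determines the noise variance. No limiting objective, quasi-convexity, strong unimodality or analysis of non-differentiable points is needed. Nor is there any exchange of a limit with a minimization.

The longer route has by-products that we do not reproduce, notably the VB solution for fixed priors and the quasi-convexity of the limiting objective.

## 7. Conclusion

We have proved the perfect recovery condition for EVB-PCA directly from the free energy. The proof traces both features of the method to the inequality $\underline x>\overline y$. It prevents any noise component from being retained, and it causes signals with $\sqrt\alpha<\nu_h^*<\underline\tau$ to be missed.

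## Appendix A. Proof of Theorem 2

We work with $\widetilde F=2F/M-L\log2\pi$.

### A.1 Lower Bound

We may assume that $F$ is finite, so that $r(A)$ and $r(B)$ have densities and finite second moments. Put $P=\langle A^\top A\rangle$ and $Q=\langle B^\top B\rangle$, and define

$$X=\langle A\rangle P^{-1/2},\qquad Y=\langle B\rangle Q^{-1/2},\qquad W=Q^{1/2}P^{1/2},\qquad Z=Y^\top VX.$$

Let $s_h=\gamma_h(X)^2$ and $t_h=\gamma_h(Y)^2$. The matrix

$$S=P-\langle A\rangle^\top\langle A\rangle=P^{1/2}(I-X^\top X)P^{1/2}$$

is positive definite, so $s_h<1$. Likewise $t_h<1$.

Let $r_0$ be the Gaussian distribution with mean $\langle A\rangle$ and independent rows of covariance $S/M$. Since $\mathrm{KL}(r(A)\|r_0)\ge0$,

$$\begin{aligned}
2\,\mathrm{KL}\big(r(A)\|p(A)\big)&\ge2\left\langle\log\frac{r_0(A)}{p(A)}\right\rangle=M\log\frac{|C_A|}{|S/M|}+\operatorname{tr}(C_A^{-1}P)-MH\\
&\ge M\log\frac{|P|}{|S|}=-M\sum_{h=1}^H\log(1-s_h).
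\end{aligned}\tag{11}$$

The second inequality is $\operatorname{tr}T-H\ge\log|T|$ for $T=C_A^{-1/2}PC_A^{-1/2}/M$. Both are equalities if $r(A)=r_0$ and $C_A=P/M$. The same bound holds for $B$, with $L$ and $t_h$ in place of $M$ and $s_h$.

By independence, $\langle BA^\top\rangle=YWX^\top$ and $\langle\|BA^\top\|^2\rangle=\operatorname{tr}(PQ)=\|W\|^2$. Hence

$$\langle\|V-BA^\top\|^2\rangle=\|V\|^2-\|Z\|^2+\|W-Z\|^2.$$

Inserting these relations into (1), we obtain

$$\widetilde F\ge G(\boldsymbol s,\boldsymbol t,\sigma^2)+\frac{\|W-Z\|^2+D}{M\sigma^2},\qquad D=\sum_{h=1}^H\gamma_h^2s_ht_h-\|Z\|^2,\tag{12}$$

where $D\ge0$ by Proposition 1.

### A.2 Sharpness

Given any $\boldsymbol s,\boldsymbol t\in[0,1)^H$ and $d_1,\dots,d_H>0$, take independent columns

$$a_h\sim\mathcal N\Big(\sqrt{d_hs_h}\,\omega_{a_h},\tfrac{d_h(1-s_h)}MI_M\Big),\qquad b_h\sim\mathcal N\Big(\sqrt{d_ht_h}\,\omega_{b_h},\tfrac{d_h(1-t_h)}LI_L\Big).$$

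Then $P=Q=W=\operatorname{diag}(d_h)$ and $Z=\operatorname{diag}(\gamma_h\sqrt{s_ht_h})$. With $C_A=P/M$ and $C_B=Q/L$, the bounds (11) are equalities, so

$$\widetilde F=G(\boldsymbol s,\boldsymbol t,\sigma^2)+\frac1{M\sigma^2}\sum_{h=1}^H\big(d_h-\gamma_h\sqrt{s_ht_h}\big)^2.$$

Letting $d_h\to\gamma_h\sqrt{s_ht_h}$ and using (12) gives $\inf\widetilde F=\inf G$.

### A.3 Minimizers

We first check that $G$ has compact sublevel sets. Put $s_h=t_h=0$ for $h>H$, and $u_h=1-s_ht_h$. Then

$$G=L\log\sigma^2+\sum_{h=1}^L\big[x_hu_h-\log(1-s_h)-\alpha\log(1-t_h)\big].\tag{13}$$

Every bracket is non-negative. We have $u_h\ge\max(1-s_h,1-t_h)$, and $z\ge(1+\alpha)\log z$ for $z>0$. A bracket with $\gamma_h>0$ is therefore at least

$$x_hu_h-(1+\alpha)\log u_h\ge(1+\alpha)\log x_h.$$

Thus $G\ge L\log\sigma^2$ and $G\ge(L-(1+\alpha)\operatorname{rank}V)\log\sigma^2+\text{const}$. By (3), an upper bound on $G$ confines $\sigma^2$ to a compact subset of $(0,\infty)$. It then bounds every bracket, which keeps $s_h$ and $t_h$ away from $1$.

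Now take any minimizing sequence for $F$. The matrices $X$ and $Y$ are bounded. By (12) and compactness, we may pass to a subsequence along which $X$, $Y$ and $\sigma^2$ converge, $(\boldsymbol s,\boldsymbol t,\sigma^2)$ tends to a minimizer of $G$, and $W-Z$ and $D$ tend to zero. Hence EVB solutions exist, and each satisfies, in terms of the limits,

$$\widehat U=YZX^\top,\qquad\|Z\|^2=\sum_{h=1}^H\gamma_h^2s_ht_h.$$

The matrix $Y$ is injective on the range of $Y^\top$, and $X$ is injective on the range of $X^\top$. Therefore $\operatorname{rank}Z=\operatorname{rank}\widehat U=\widehat H$. In particular, $X$ and $Y$ have rank at least $\widehat H$, so $s_ht_h>0$ for $h\le\widehat H$.

Proposition 1 with $k=\widehat H$ gives $\|Z\|^2\le\sum_{h\le\widehat H}\gamma_h^2s_ht_h$, so $\gamma_h^2s_ht_h=0$ for $h>\widehat H$. For these $h$, minimality of $G$ forces $s_h=t_h=0$. ∎

## Appendix B. Proof of Lemma 3

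On the curve

$$s=\frac\tau{1+\tau},\qquad t=\frac\tau{\alpha+\tau}\qquad(\tau>0),$$

we have $st=\tau/\chi(\tau)$ and

$$g(s,t;x)=f(\tau)+\tau\left(1-\frac x{\chi(\tau)}\right).\tag{14}$$

A minimizer with $st>0$ is an interior point, and its stationarity equations are

$$\frac s{1-s}=xst=\frac{\alpha t}{1-t}.$$

It therefore lies on the curve, with $\tau=xst$. This gives $x=\chi(\tau)$, and then $f(\tau)=g(s,t;x)\le g(0,0;x)=0$. Hence $\tau\ge\underline\tau$ and $x\ge\underline x$.

If $x>\underline x$, then (14) is negative at $\tau=\underline\tau$. Since $g\ge0$ wherever $st=0$, no such point is a minimizer. ∎

## Appendix C. Proof of Theorem 4

At the minimizer given by Theorem 2, put $e_h=\widehat x_hu_h$, so that $0\le e_h\le\widehat x_h$. Differentiating (13) with respect to $\log\sigma^2$ gives

$$\sum_{h=1}^Le_h=L.$$

For $h\le\widehat H$, Lemma 3 gives $e_h=\chi(\tau_h)-\tau_h=1+\alpha+\alpha/\tau_h$ with $\tau_h\ge\underline\tau$, so $1+\alpha<e_h<\underline x$. For $h>\widehat H$, we have $e_h=\widehat x_h$, which is at most $\underline x$ if $h\le H$. Consequently $(1+\alpha)\widehat H<L$, and

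$$\widehat H+(L-\widehat H)\frac{m_{\widehat H}}{\widehat\sigma^2}\le L\le k\underline x+(L-k)\frac{m_k}{\widehat\sigma^2}.$$

Rearranging gives (6). ∎

## Appendix D. Proof of Lemma 7

Let $\rho=c/\overline y\le1$, and let $(\cdot)_+$ denote the positive part. On $(\underline y,\overline y)$, the ratio

$$w(z)=\frac{\rho\,p^{\mathrm{MP}}(\rho z)}{p^{\mathrm{MP}}(z)}=\sqrt{\left(\rho-\frac{(1-\rho)\underline y}{z-\underline y}\right)_+\left(\rho+\frac{(1-\rho)\overline y}{\overline y-z}\right)}$$

is non-decreasing, because both factors are non-negative and non-decreasing. Thus $(z-1)w(z)\ge(z-1)w(1)$. Substituting $y=\rho z$, we find

$$\int_0^c(y-\rho)\,p^{\mathrm{MP}}(y)\,dy=\rho\int_{\underline y}^{\overline y}(z-1)\,w(z)\,p^{\mathrm{MP}}(z)\,dz\ge\rho\,w(1)\int_{\underline y}^{\overline y}(z-1)\,p^{\mathrm{MP}}(z)\,dz=0.$$

Hence $\mathbb E[\,y\mid y<c\,]\ge\rho$. ∎

## Appendix E. Proof of Theorem 8 and Corollary 9

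Rescale so that $\sigma^{*2}=1$. In the setting of Theorem 8, fix an outcome for which the conclusions of Propositions 5 and 6 hold. Then (10) holds in both settings. It implies $m_{H^*}\to1$. Since the MP distribution has no atom at zero, it also implies $\operatorname{rank}V/L\to1$, so (3) holds for large $L$.

### E.1 No Noise Component Is Retained

Suppose that $\widehat H>H^*$ along a subsequence. Then $y_{\widehat H}\le y_{H^*+1}\to\overline y$, so we may assume that $y_{\widehat H}\to c\in[0,\overline y]$.

For any $\varepsilon>0$, the indices $h>\widehat H$ eventually include all those with $y_h<c-\varepsilon$, and none with $y_h>c+\varepsilon$. As the MP distribution has no atoms, (10) gives

$$\frac{L-\widehat H}{L-H^*}\to\int_0^cp^{\mathrm{MP}}(y)\,dy,\qquad\frac1{L-H^*}\sum_{h>\widehat H}y_h\to\int_0^cy\,p^{\mathrm{MP}}(y)\,dy.$$

The first limit is at least $\alpha/(1+\alpha)$ by Theorem 4. Hence $c>\underline y$, and $m_{\widehat H}\to\mathbb E[\,y\mid y<c\,]>0$. Now (7) and (8) give

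$$\underline x\;\mathbb E[\,y\mid y<c\,]\le c\le\overline y\;\mathbb E[\,y\mid y<c\,],$$

which contradicts (4). Therefore $\widehat H\le H^*$ for all large $L$.

### E.2 Noise Variance and Rank

For large $L$, we now have $m_{H^*}\le m_{\widehat H}$, and (6) with $k=H^*$ gives

$$m_{H^*}\le\widehat\sigma^2\le\frac{L-H^*}{L-H^*\underline x}\,m_{H^*}.\tag{15}$$

If $H^*$ is fixed, both sides tend to $1$, which proves (a). Proposition 6 then gives

$$\widehat x_h=\frac{y_h}{\widehat\sigma^2}\to\chi\big(\max(\nu_h^*,\sqrt\alpha)\big).$$

Since $\underline\tau>\sqrt\alpha$, this limit is above, equal to, or below $\underline x$ according as $\nu_h^*$ is above, equal to, or below $\underline\tau$. Thus $\widehat H^\infty=\#\{h:\nu_h^*\ge\underline\tau\}$, which proves (b). Part (c) follows from (a) and, if $H^*\ge1$, from (5) at $h=H^*$.

In Corollary 9, (15) gives $\limsup\widehat\sigma^2\le(1-\xi)/(1-\underline x\xi)$. Hence $\widehat x_{H^*}>\underline x$ for large $L$, and (5) gives $\widehat H\ge H^*$. Together with Section E.1, this proves the corollary. ∎

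## Appendix F. Sources for Propositions 5 and 6

Proposition 5 is usually stated for $\mathcal E$ alone. Adding a matrix of fixed rank does not change the limit, by interlacing.

For Gaussian noise, Proposition 6 is stated in Section 3.1 of Benaych-Georges and Nadakuditi (2012). For general noise, Yin et al. (1988) show that $\gamma_1(\mathcal E)/\sqrt M\to\sigma^*(1+\sqrt\alpha)$ almost surely. Together with $\gamma_{H^*+1}\le\gamma_1(\mathcal E)$ and Proposition 5, this gives the case $h>H^*$. The case $h\le H^*$ is Theorem 2.2 of Ding (2020) with the Borel-Cantelli lemma, provided that the positive $\nu_h^*$ are distinct and all noise moments are finite.

These two restrictions are removed by the usual approximation. Separate tied signal values slightly, and truncate and recenter the noise entries. By the theorem of Yin et al. (1988), applied to the removed part of the noise, the resulting change in $V/\sqrt M$ can be made arbitrarily small in operator norm as $L\to\infty$. Singular values are 1-Lipschitz in this norm, and the stated limits are continuous in the signal values and the noise variance.
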